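# Polynomial Time Learning of Recall Trees with Polylogarithmic Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial time algorithm that matches, to any fixed accuracy, the recall of every $K$-class tree in which a typical class is a candidate at polylogarithmically many leaves. The predictor uses $K^{1+o(1)}$ space and is slower than the tree by a factor of at most $K^{o(1)}$. Labels may be arbitrary, and the input distribution may be unknown, provided each router retains some randomness given the preceding ones. For statistical query algorithms, the polylogarithmic threshold and the exponent of the number of routers are both optimal.

## 1 Introduction

If a small, fast tree with high recall exists, can we efficiently learn a predictor that does as well? The Recall Tree of Daumé, Karampatziakis, Langford and Mineiro [1] sends an example to a node holding a few candidate classes and scores only those. Its authors regard finding an optimal tree as intractable, and analyze a greedy procedure under a weak learning assumption. That assumption can fail even when a perfect tree of linear size exists (Section 4).

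A guarantee that rests on the existence of a good tree should meet several requirements.

- **Recall:** The learner should lose at most $\epsilon$ against the best tree, however noisy the labels are.
- **Training time:** The cost should be polynomial in the number of classes $K$ and the number of available routers $n$.
- **Prediction time:** Few routers and few classes should be evaluated per example.
- **Space:** The predictor should have size close to $K$.

With two classes this resembles agnostic learning of decision trees, for which no polynomial time algorithm from random examples is known. Many classes make the problem easier. The relevant parameter is the *overlap* $r$, the number of leaves at which a typical class is a candidate. With equally likely classes, the default settings in [1] give $r\le 4\log_2K$. A leaf then holds a large share of one class while fixing about $\log K$ router values. Statistics of constant degree expose all but a few of these routers, and a larger candidate set absorbs the rest.

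This paper establishes three results.

- For $r=O(\log^cK)$, an algorithm making $n^{2\lfloor c\rfloor+2}K^{1+o(1)}$ statistical queries meets the four requirements, with $K^{o(1)}$ overhead in time and space (Section 3.3).
- The exponent $2\lfloor c\rfloor+2$ is optimal. For $r=(\log K)^{\omega(1)}$, no polynomial statistical query algorithm does appreciably better than guessing (Section 4).
- For even $k>2c$, the smallest inflation of the candidate set achievable at statistical query cost $n^k\,\mathrm{poly}(K)$ is $\exp(\tilde\Theta(r^{2/k}))$. Here and below, a tilde hides powers of $\log\log K$.

### 1.1 Prior Work

The closest algorithm is that of Ehrenfeucht and Haussler [2]. With noiseless labels and one candidate per leaf, a class occupying $r$ leaves is a tree of rank at most $1+\log_2r$, which they learn under any distribution in time $n^{O(\log r)}$. For polylogarithmic $r$ this is $n^{O(\log\log K)}$, and it produces $K$ separate classifiers. Chen and Moitra [3] learn mixtures of $r$ subcubes with the same dependence on $n$. We obtain polynomial time, noise tolerance and fast prediction, at the cost of larger candidate sets and an assumption on the inputs.

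Under the uniform distribution, dynamic programming finds a near-optimal tree in quasipolynomial time [4]. Faster algorithms use membership queries [5, 6] or randomly perturbed product distributions [7]. Vardi [8] rules out polynomial time PAC learning of general decision trees under a subexponential LWE assumption.

Guarantees for logarithmic time multiclass trees [1, 9, 10] assume weak learning at each node. Khanna, Padaki and Waingarten [11] instead assume that a perfect balanced halfspace tree exists for nearest neighbor search. Under Gaussian-like marginals they learn a structure with barely sublinear query time. Their routers are richer than ours, so the results are incomparable. Work on list learnability [12, 13] concerns sample complexity rather than running time.

Several of our tools are borrowed. The screening step fits predictors as in [14, 15] and counts exceptional coordinates by entropy as in [16]. It also adapts the moment bound on the probability that $k$-wise independent bits all equal one (see [17]). The search is a form of limited discrepancy search [18]. The lower bound applies the Fourier method of [19] to the resilient functions of [20].

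## 2 The Recall Forest Algorithm

This section specifies the model and the algorithm, and the next section analyzes them.

An example is a pair $(x,y)\sim D$, where $x\in\{\pm1\}^n$ lists the outputs of the available routers and $y\in[K]$. Write $\pi_y$ for the probability of class $y$, and $D_y$ and $\mathbb E_y$ for conditioning on it. A *cell* is a set obtained by fixing some coordinates of $x$.

A *recall tree* $T$ tests one coordinate at each internal node, with no repeats along a path. Each leaf $v$ is a cell and carries a set $C_v$ of at most $F$ candidates. Write $T(x)$ for the set reached by $x$. The recall of $T$ is $\Pr[y\in T(x)]$, and its *overlap* is
$$\sum_y\pi_y\,|\{v:y\in C_v\}|.$$
With equally likely classes, a tree with $L$ leaves has overlap at most $LF/K$.

**Definition ($\eta$-Unpredictability).** $D$ is $\eta$-unpredictable if $|\mathbb E[x_j\mid x_1,\dots,x_{j-1}]|\le1-\eta$ for every $j$.

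This is the Santha–Vazirani condition [21], and it does not involve $y$. It holds for the uniform distribution. It also holds for *any* random string whose bits are then flipped independently with probability $\eta/2$.

The algorithm accesses $D$ only through *statistical queries* [22], which return the mean of a $[-1,1]$-valued function to within a tolerance $\tau$. Fix constants $\eta,\epsilon\in(0,1)$, $c\ge0$ and an even integer $k>2c$. Implied constants may depend on these. Given $F$ and $1\le r=O(\log^cK)$, with $K$ sufficiently large, set
$$\epsilon_0=\frac{\epsilon}{10},\qquad \alpha=\frac{\epsilon_0}{r},\qquad \theta=\frac{\alpha(\eta/2)^k}{2k},\qquad \Lambda=\Big\lfloor\frac{24k^2}{\eta^2\alpha^{2/k}}\Big\rfloor,\qquad s=\Big\lceil\frac{32}{\theta^2}\ln\frac{2K}{\epsilon_0}\Big\rceil,$$
$$w=\Big\lceil\frac{6\ln K}{\eta}\Big\rceil,\qquad \Pi=(2w+1)^\Lambda,\qquad a=\ln\frac{\Pi}{\alpha\epsilon_0},\qquad \delta=\sqrt{a/w},\qquad G=\lceil11\sqrt{aw}\rceil,$$
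$$Q=e^{2a}\big(24s^2(w+1)\big)^{G+1},\qquad \zeta=\frac{\epsilon_0}{2KQ},\qquad \tau=\frac{\zeta\delta}{100},\qquad \beta=\frac{\epsilon_0}{F\Pi}.$$
Then $s$ is polylogarithmic in $K$, $a=o(w)$, and $\ln Q=\tilde O(r^{1/k}\sqrt{\log K})=o(\log K)$.

First discard the classes with estimated probability below $3\epsilon_0/(4K)$. Their total mass is at most $\epsilon_0$, and each retained class has $\pi_y\ge\epsilon_0/(2K)$.

**Learning the relevant routers for each class.** For each retained $y$, we try to predict $x_j$ from the earlier coordinates, using predictions confined to $[-(1-\eta),1-\eta]$. The coordinates at which this fails form a set $V_y$.

> **Screen$(y)$.** For $j=1,\dots,n$, start with $g_j\equiv0$ and repeat:
> 1. Estimate $\mathbb E_y[(x_j-g_j)\phi]$ to within $\theta/4$ for every $\phi=\pm e_{i_1}\cdots e_{i_{k-1}}$ with $i_1,\dots,i_{k-1}<j$, repeats allowed.
> 2. If no estimate exceeds $\theta$, set $e_j=(x_j-g_j)/2$ and go to the next $j$.
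> 3. Otherwise take a $\phi$ whose estimate does, and replace $g_j$ by $g_j+\theta\phi/2$, clipped to $[-(1-\eta),1-\eta]$.
> 4. If $g_j$ has now been updated more than $4/\theta^2$ times, put $j$ in $V_y$, set $e_j\equiv0$ and go to the next $j$.

**Learning the routers at each node.** A node $u$ has a cell $X_u$ and a class set $B_u$. The root has the whole cube and all retained classes. When $u$ is created, *drop* from $B_u$ every $y$ for which $D(X_u\times\{y\})$ is estimated to be below $\zeta$. If any classes remain, let $D_u$ be $D$ conditioned on $X_u\times B_u$.

For $y\in B_u$ and a coordinate $j$ not fixed by $X_u$, let $\mathrm{maj}_u(y,j)$ be the estimated majority value of $x_j$ on $X_u\times\{y\}$. Define the *impurity* and the *popularity* of $j$ by
$$\mathrm{err}_u(j)=D_u\big(x_j\ne\mathrm{maj}_u(y,j)\big),\qquad f_u(j)=D_u(j\in V_y).$$
Popularities are estimated from the estimated class masses.

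> **Expand$(u)$.**
> 1. If some unfixed $j$ has estimated impurity at most $2\delta$, the node is *forced*. Its only choice is one such $j$, with rank $\rho=0$ and $B'=B_u$.
> 2. Otherwise the node is *free*. Every unfixed $j$ is a choice, with $B'=\{y\in B_u:j\in V_y\}$. Choices receive ranks $\rho=1,2,\dots$ in decreasing order of estimated popularity.
> 3. Each choice has a child for each value $z\in\{\pm1\}$ and flag $d\in\{0,1\}$. The child's cell is $X_u\cap\{x_j=z\}$, and its class set is $\{y\in B':\mathbf 1[z\ne\mathrm{maj}_u(y,j)]=d\}$.

**Forest size control.** The *script* of a node is the sequence of pairs $(\rho,d)$ leading to it. It omits the values $z$. A script is *admissible* if

- it has length at most $w$,
- at most $G$ of its entries differ from $(0,0)$, and
- its nonzero ranks have product at most $e^a(2s)^G$.

We create only children that have admissible scripts and nonempty class sets.

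**Learning the candidates at each node.** Go through all pairs $(u,y)$ with $y\in B_u$, in any order. The *new mass* of a pair is the probability of the part of $X_u\times\{y\}$ not covered by previously accepted pairs. Accept the pair, making $y$ a candidate at $u$, if its estimated new mass is at least $2\tau$ plus $\beta$ times the estimate of $\Pr[x\in X_u]$.

**Prediction.** Visit all nodes whose cells contain $x$ and collect their candidates, stopping after $1/(\beta\epsilon_0)$ entries. Call the resulting set $\hat C(x)$. It can be passed to per-class predictors as in [1].

## 3 Theoretical Analysis

Screening leaves each class with few routers, but different classes may have different ones. A fast predictor needs routers that many classes share. We treat screening first, and then the search for shared routers.

### 3.1 Screening

**Proposition 1.** *Let $D$ be $\eta$-unpredictable and let $y$ be retained. Then $|V_y|\le s$, and every cell $v$ with $D_y(v)\ge\alpha$ fixes at most $\Lambda$ coordinates outside $V_y$.*

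*Proof.* Let $p_j=\mathbb E[x_j\mid x_{<j}]$ and $p_j^y=\mathbb E_y[x_j\mid x_{<j}]$. The density of $D_y$ with respect to the marginal of $x$ is at most $1/\pi_y$. The chain rule for relative entropy and Pinsker's inequality therefore give
$$\sum_j\mathbb E_y(p_j^y-p_j)^2\le2\ln(1/\pi_y).$$
Hence all but at most $s$ coordinates satisfy $\mathbb E_y|p_j^y-p_j|\le\theta/4$.

Fix such a coordinate. Both $g_j$ and $\phi$ depend only on $x_{<j}$, and $|\phi|\le1$. At an update,
$$\mathbb E_y[(p_j-g_j)\phi]\ge3\theta/4-\theta/4=\theta/2.$$
Adding $\theta\phi/2$ thus lowers $\mathbb E_y(g_j-p_j)^2$ by at least $\theta^2/4$. Clipping cannot raise it, since $|p_j|\le1-\eta$. It starts at no more than $1$, so there are at most $4/\theta^2$ updates and $j\notin V_y$. This proves the first claim.

Now suppose $v$ fixes $x_{j_i}=\sigma_i$ for coordinates $j_1<\dots<j_m$ outside $V_y$. Put
$$M_t=\sum_{i\le t}\sigma_ie_{j_i},\qquad N=\max_{t\le m}(\mathbb E_yM_t^k)^{1/k}.$$
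On $v$ each summand is at least $\eta/2$, so
$$N^k\ge\alpha(\eta m/2)^k.\tag{1}$$
Since $|e_j|\le1$, Taylor's theorem gives
$$M_t^k\le M_{t-1}^k+k\sigma_te_{j_t}M_{t-1}^{k-1}+k^2(|M_{t-1}|+1)^{k-2}.$$
The power $M_{t-1}^{k-1}$ is a sum of at most $m^{k-1}$ functions $\phi$ tested at coordinate $j_t$, and each satisfies $|\mathbb E_y[e_{j_t}\phi]|\le\theta$. Taking expectations and summing over $t$,
$$N^k\le k\theta m^k+k^2m(N+1)^{k-2}.$$
By (1) and the choice of $\theta$, the first term is at most $N^k/2$. If $N\ge k$, then $(N+1)^{k-2}\le3N^{k-2}$, so $N^2\le6k^2m$. The same bound is immediate if $N<k$. Combining it with (1) gives $m\le24k^2\eta^{-2}\alpha^{-2/k}$. ∎

### 3.2 Space and Prediction Time

One count bounds both resources.

**Proposition 2.** *Each $x$ lies in the cells of at most $Q$ nodes. Each class belongs to at most $Q$ nodes at the time of their creation.*

*Proof.* An admissible script has $w+1$ possible lengths and at most $(w+1)^G$ possible sets of entries different from $(0,0)$. Each such entry is of one of three kinds: forced with $d=1$, free with $d=0$, or free with $d=1$.

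For $g\le G$, the number of sequences of $g$ positive ranks with product at most $P=e^a(2s)^G$ is at most
$$P^2\Big(\sum_{\rho\ge1}\rho^{-2}\Big)^g\le P^22^G.$$
Multiplying these counts shows that there are at most $Q$ admissible scripts.

Given the script, a node is determined by its values $z$. These can be read from any $x$ in its cell. They can also be recovered in order from any class $y$ it contains, because $d$ and $\mathrm{maj}_u(y,j)$ determine $z$. ∎

The nodes whose scripts are prefixes of a fixed script form an ordinary binary tree. The predictor is therefore a forest of at most $Q$ trees of depth $O(\log K)$ that share prefixes. It has at most $KQ$ nodes and at most $KQ$ candidate entries.

### 3.3 Recall

Why should so few scripts suffice?

Imagine following an unknown good tree, with a detour whenever a node is forced. Detours are cheap, since examples rarely disagree with their class majority there. At a free node, a fraction at least $\delta$ of the population disagrees on the tree's next router. But an example from a leaf holding a share $\alpha$ of its class can disagree at only about $\log(1/\alpha)$ such steps, because each one increases that share by a constant factor. So these examples rarely meet many free nodes.

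**Theorem 1.** *Fix $\eta,\epsilon,c$ and an even $k>2c$, and let $1\le r=O(\log^cK)$. For sufficiently large $K$ and every $\eta$-unpredictable $D$, the algorithm makes $n^kK^{1+o(1)}$ statistical queries of tolerance $K^{-1-o(1)}$. Simultaneously for all recall trees $T$ with at most $F$ candidates per leaf and overlap at most $r$,*
$$\Pr\big[y\in T(x)\text{ and }y\notin\hat C(x)\big]\le\epsilon.$$
*Moreover $|\hat C(x)|\le F(\log K)^{O(r^{2/k})}$ for every $x$. The forest occupies $O(KQ)$ words and predicts in time $O(FQ)$, where*
$$Q=\exp\big(\tilde O(r^{1/k}\sqrt{\log K})\big)=K^{o(1)}.$$

The proof is in Appendix A.

Every query is computable in polynomial time. Answering the queries from fresh samples therefore gives a $\mathrm{poly}(n,K)$ time algorithm that uses only random examples and succeeds with high probability.

The theorem assumes nothing about the recall of $T$, so the guarantee is agnostic. For $F$ and $r$ of order $\log K$, as in [1], we may take $k=4$. This gives $\exp(\tilde O(\log^{1/2}K))$ candidates and prediction time $\exp(\tilde O(\log^{3/4}K))$.

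## 4 Lower Bounds

Theorem 1 raises three questions.

1. Can the exponent of $n$ be lowered?
2. Can the overlap be more than polylogarithmic?
3. Can the candidate sets stay as small as those of the tree?

One family of distributions answers all three.

**Theorem 2.** *Fix an integer $t\ge0$. Let $K$ be a power of two, let $b\le\log_2K$ be a sufficiently large integer, and let $n\ge8\log_2K$. There is a family of distributions with uniform $x$ and equally likely classes, each having a tree with recall $1$, $F=1$, depth $O(\log K)$ and overlap at most $2(4b)^t$, for which the following holds.*

*Suppose an algorithm makes $q$ statistical queries of tolerance $\tau$ and outputs a predictor with at most $\ell$ candidates per input. If, on every member of the family, its recall exceeds $\ell2^{-b}+\tau$ with probability at least $1/2$, then*
$$\frac{q+1}{\tau^2}\ge\frac14\Big(\frac n{4b}\Big)^{2t+2}.$$

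The proof is in Appendix B. The predictor may use unlimited time and space. Call $q/\tau^2$ the *cost* of the algorithm.

**The exponent.** Take $b=\log_2K$ and $t=\lfloor c\rfloor$, so that the overlap is $O(\log^cK)$. Beating the trivial recall $\ell/K$ by more than $\tau$ costs $\Omega((n/\log K)^{2\lfloor c\rfloor+2})$. Theorem 1 has the same exponent of $n$ when $k=2\lfloor c\rfloor+2$.

**The overlap.** If $r=(\log K)^{\omega(1)}$, the same choice of $b$ is allowed for every fixed $t$. Taking $n=K$ rules out every polynomial bound on the cost.

**The candidate sets.** Take $t=k/2$ and $b=\lfloor(r/2)^{2/k}/4\rfloor$, with $r$ large and $\tau<1/4$. Reaching recall $1/2$ with $2^{b-2}$ candidates then costs $\Omega((n/\log K)^{k+2})$. So at cost $n^k\,\mathrm{poly}(K)$, the logarithm of the inflation in Theorem 1 is optimal up to a factor $O(\log\log K)$. For $r=\log^cK$ with $c>0$, polylogarithmic candidate sets are unattainable at any polynomial cost.

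Finally, take $t=0$ and $b=\log_2K$. The tree has at most $2K$ leaves, yet every single router is independent of the label. No split at the root reduces entropy, so the weak learning assumption fails, while Theorem 1 applies with $k=2$.

These bounds concern statistical queries only. The labels in the family are linear over $\mathbb F_2$, so Gaussian elimination learns them in the absence of noise.

## 5 Conclusion

For unpredictable routers, the recall of a tree can be matched in polynomial time when its overlap is polylogarithmic. For statistical query algorithms this threshold is exact. With equally likely classes it corresponds to $K\,\mathrm{polylog}K$ candidate entries, the regime that [1] adopts to save memory.

Our algorithm works in batch and chooses from a finite set of routers. We do not know whether unpredictability can be removed for trees of logarithmic depth. It also remains open whether the overhead $Q$ in time and space can be reduced to the smaller overhead in the number of candidates.

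## A Proof of Theorem 1

**Resources.** Screening makes $O(Kn^k/\theta^2)$ queries. By Proposition 2, the remaining steps make $O(nKQ)$ queries and the forest has size $O(KQ)$. During prediction, the choices examined correspond to distinct admissible scripts, so the traversal takes time $O(Q)$. The output has at most $F\Pi/\epsilon_0^2\le FQ$ entries, and $\Pi=(\log K)^{O(r^{2/k})}$. It remains to bound the loss in recall.

**Accuracy of the estimates.** A dropped pair $(u,y)$ has mass at most $2\zeta$, and a surviving pair has mass at least $\zeta/2$. Since $\tau=\zeta\delta/100$, the following hold.

- **(a)** The dropped pairs have total mass at most $2\zeta KQ=\epsilon_0$.
- **(b)** For $y\in B_u$, we have $D_y(x_j\ne\mathrm{maj}_u(y,j)\mid X_u)\le0.6<e^{-1/2}$.
- **(c)** The choice at a forced node has impurity at most $3\delta$. Every choice at a free node has impurity at least $\delta$.
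- **(d)** At a free node, $j$ has rank at most $2s/f_u(j)$. This is because the estimated popularities sum to at most $s$, and each is at least half the true value.

Conditioning on coordinates in order shows that a cell fixing $w$ of them has probability at most $(1-\eta/2)^w\le K^{-3}<\zeta/2$. Thus every class is dropped at depth $w$.

**Heavy pairs and patterns.** Fix $T$. For a leaf $v$, call $(v,y)$ *heavy* if $y\in C_v$, the class $y$ was retained, and $D_y(v)\ge\alpha$. The examples recalled by $T$ that lie in no heavy pair have mass at most $\epsilon_0+\alpha r=2\epsilon_0$. The leaf of a heavy pair has probability at least $\alpha\epsilon_0/(2K)>K^{-3}$, so its depth is less than $w$.

A *pattern* $\omega$ specifies at most $\Lambda$ depths in $\{0,\dots,w-1\}$ and a direction for each. There are at most $\Pi$ patterns. Let $T_\omega$ behave like $T$, except that at the specified depths it takes the specified direction without reading $x$.

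By Proposition 1, each heavy pair has a pattern $\omega(v,y)$ recording the steps of the path to $v$ that test coordinates outside $V_y$. On any $x\in v$, the tree $T_{\omega(v,y)}$ reaches $v$ and reads only coordinates in $V_y$.

**Runs.** For any pattern $\omega$ and any example $(x,y)$ with $y$ retained, define a *run* through the forest, starting at the root. At a node $u$, the run *aborts* if $y$ was dropped there. Otherwise, follow $T_\omega$ from its root for as long as the coordinates it reads are fixed by $X_u$.

- If this reaches a leaf, the run *finishes* at $u$.
- Otherwise, if $u$ is forced, take its only choice $j$.
- Otherwise, take the unfixed coordinate $j$ at which $T_\omega$ stopped. The run aborts if $j\notin V_y$.

The run then moves to the child with $z=x_j$ and $d=\mathbf 1[x_j\ne\mathrm{maj}_u(y,j)]$. It *overflows* if that child's script is inadmissible.

The choice depends only on $u$ and $\omega$. By induction, the set of examples whose run reaches $u$ and survives the drop is either empty or exactly $X_u\times B_u$. So under $D$, conditionally on the run so far, the example has law $D_u$.

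**Three supermartingales under $D$.** At any stage of a run, let $g$ be the number of free steps. Let $d_1$ and $d_2$ count the forced and free steps, respectively, with flag $1$. An overflowing step is counted. For fixed $\omega$, consider
$$\prod_{\text{forced}}2^de^{-3\delta},\qquad \prod_{\text{free}}2^{-d}e^{\delta/2},\qquad \prod_{\text{free}}\frac{\mathbf 1[j\in V_y]}{f_u(j)},$$
where $0/0=0$. By (c), the factors of the first two products have conditional means at most $(1+3\delta)e^{-3\delta}\le1$ and $(1-\delta/2)e^{\delta/2}\le1$. The factors of the third have conditional mean at most $1$ by the definition of $f_u$.

Each product is thus a nonnegative supermartingale starting at $1$. By the maximal inequality, it ever reaches $e^a$ with probability at most $e^{-a}$. Hence, outside a set of mass $3\Pi e^{-a}\le3\epsilon_0$, for every pattern and at every stage before an abort,
$$d_1\ln2\le a+3\delta w,\qquad \frac{\delta g}2\le a+d_2\ln2,\qquad \prod_{\text{free}}\rho\le e^a(2s)^g.\tag{2}$$
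The last inequality uses (d).

**A supermartingale within a heavy pair.** Fix a heavy pair $(v,y)$ and the pattern $\omega(v,y)$. Draw $x$ from $P=D_y(\cdot\mid v)$, and let
$$Z=D_y(X)/P(X),$$
where $X$ is the cell fixed by the run so far. Initially $Z=1$, and always $Z\ge D_y(v)\ge\alpha$.

A forced step splits $X$ into two cells $X_z$. The conditional mean of the new value of $Z$ is
$$\sum_{z:P(X_z)>0}\frac{P(X_z)}{P(X)}\cdot\frac{D_y(X_z)}{P(X_z)}\le Z.$$
A free step reads a coordinate fixed by $v$, so $P(X)$ is unchanged. Meanwhile $D_y(X)$ does not increase, and by (b) it is multiplied by at most $e^{-1/2}$ if the flag is $1$.

Therefore $Ze^{d_2/2}$ is a nonnegative supermartingale under $P$. With probability at least $1-\epsilon_0$ it stays below $1/\epsilon_0$, in which case
$$d_2\le2\ln\frac1{\alpha\epsilon_0}\le2a.\tag{3}$$
The heavy pairs are disjoint sets of examples, so these exceptions have total mass at most $\epsilon_0$.

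**The runs finish.** Since $\delta w=a/\delta=\sqrt{aw}\ge a$, inequalities (2) and (3) give
$$d_1\le6\sqrt{aw},\qquad g\le5\sqrt{aw}.$$
So $d_1+g\le G$, and the product of the nonzero ranks is at most $e^a(2s)^G$. No step leaves depth $w$. The script is therefore always admissible, and the run cannot overflow. For an example in a heavy pair, under that pair's pattern, an abort can only be caused by a drop.

Let $\mathcal E$ be the set of pairs $(u,y)$ such that, for some $\omega$ and $x$, the run of $(x,y)$ finishes at $u$ and $y\in T_\omega(x)$. Using (a), the sets $X_u\times\{y\}$ with $(u,y)\in\mathcal E$ cover all examples recalled by $T$, except for mass at most
$$2\epsilon_0+3\epsilon_0+\epsilon_0+\epsilon_0=7\epsilon_0.$$

**Selecting candidates.** Fix $\omega$ and $x$. Suppose $(u,y)$ enters $\mathcal E$ through $\omega$, and $x\in X_u$. Then the run of this $(x,y)$ also finishes at $u$, and $y\in T_\omega(x)$. There are at most $F$ such pairs, so
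$$\sum_{(u,y)\in\mathcal E}\Pr[x\in X_u]\le F\Pi.$$
A rejected pair has new mass at most $\beta\Pr[x\in X_u]+4\tau$. The mass covered by $\mathcal E$ but by no accepted pair is thus at most
$$\beta F\Pi+4\tau KQ\le2\epsilon_0.$$

An accepted pair has new mass at least $\beta\Pr[x\in X_u]$, and these masses sum to at most $1$. So the expected number of candidate entries met by $x$ is at most $1/\beta$. By Markov's inequality, prediction is cut short with probability at most $\epsilon_0$. The total loss is at most $10\epsilon_0=\epsilon$. ∎

## B Proof of Theorem 2

For fixed $t$ and large $h$, there is a binary linear code of length $2^h$, redundancy at most $th+1$ and minimum distance at least $2t+2$. For $t\ge1$ this is the extended BCH code [23], and for $t=0$ it is the even-weight code.

Take the least $h$ with $2^h\ge2b$, and shorten the code to dimension $b$. For large $b$, this gives a generator matrix $M\in\mathbb F_2^{b\times m}$ of rank $b$, with minimum distance at least $2t+2$, and
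$$m\le2b,\qquad 2^{m-b}\le2(4b)^t.$$

Identify signs with bits. Reserve $\log_2K-b$ coordinates of $x$, leaving $n'\ge n/2$ others. For an ordered set $S$ of $m$ unreserved coordinates, define $D_S$ as follows. The input $x$ is uniform, and $y$ consists of $z=Mx_S$ followed by the reserved bits. The classes are equally likely. The tree that reads $S$ and the reserved coordinates determines $y$, and has $2^{m-b}$ leaves per class.

Let $D_0$ be the same distribution, except that $z$ is uniform and independent of $x$. Under $D_0$, any predictor with $\ell$ candidates has recall at most $\ell2^{-b}$.

Write a query as a function $\psi(x,z)\in[-1,1]$, with Fourier coefficients $\hat\psi(A,u)$ for $A\subseteq[n]$ and $u\in\mathbb F_2^b$. Let $S(u)\subseteq S$ be the set of coordinates in the support of the codeword $u^\top M$. Then
$$\mathbb E_{D_S}\psi-\mathbb E_{D_0}\psi=\sum_{u\ne0}\hat\psi(S(u),u).$$
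For uniformly random $S$, the set $S(u)$ is uniform among $N_u=\binom{n'}{|u^\top M|}$ sets. Cauchy–Schwarz and Parseval give
$$\mathbb E_S\Big(\sum_{u\ne0}\hat\psi(S(u),u)\Big)^2\le\Big(\sum_{u\ne0}\frac1{N_u}\Big)\,\mathbb E_S\sum_{u\ne0}N_u\hat\psi(S(u),u)^2\le\sum_{u\ne0}\frac1{N_u}.$$
Since $m/n'\le4b/n\le1/2$, the right side is at most
$$\sum_{i=2t+2}^m\frac{\binom mi}{\binom{n'}i}\le\sum_{i\ge2t+2}\Big(\frac m{n'}\Big)^i\le2\Big(\frac{4b}n\Big)^{2t+2}=:\Delta.$$

Let the oracle return the mean under $D_0$ whenever that answer is within tolerance. Fix the algorithm's random bits, and run it on the $D_0$ answers. This determines $q$ queries and a predictor. Treat the predictor's recall indicator as one further query.

By Markov's inequality and a union bound, the probability over $S$ that any of these $q+1$ means differs from its $D_0$ value by more than $\tau$ is at most $(q+1)\Delta/\tau^2$. When none does, the run on $D_S$ is identical, and the recall is at most $\ell2^{-b}+\tau$. Averaging over the random bits, success with probability at least $1/2$ for every $S$ requires $(q+1)\Delta/\tau^2\ge1/2$. ∎
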